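# Inferring ancestral states in taxon-rich phylogenies when the site's rate and frequencies are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the substitution model is known, the root state of a nested sequence of trees of bounded height can be inferred consistently exactly when lineages accumulate at the root (the 'big bang' condition). Under a site-specific model, however, the rate and equilibrium frequencies must be learned from the same character whose ancestral state is sought. We determine when inference remains possible for the equal-input (F81) model with at least three states, on known nested trees of bounded height that obey a relaxed molecular clock. The root state can be inferred consistently if and only if the big bang condition holds and explicit sums over the edges, which measure departure from a star with equal branch lengths, are unbounded. The same criterion determines when the root state, rate and frequencies can all be inferred together. For general time-reversible models with positive rates, the criterion is necessary, and a stronger version of it is sufficient to recover the root state and the whole rate matrix from one character.

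## 1. Introduction

A state can be common among present-day species because it was ancestral, or because the substitution process favours it. If the process is known, the second effect can be corrected for. If every site has its own process, as in profile models for proteins [12], one character has to reveal both the process and its starting point. On a star tree with equal branch lengths this is impossible, however many species are sampled, since a change of root state can be offset by a change of equilibrium frequencies. We ask which other trees share this defect.

Gascuel and Steel [5] introduced the study of consistent root estimation in taxon-rich trees with site-specific models in mind. For unknown, unequal frequencies, they gave a rule that is consistent for monotone models on well-spread trees, provided the variance of the root-to-leaf distances stays away from zero. This excludes clock-like trees. Fan and Roch [3] then found the necessary and sufficient 'big bang' condition for a *known* process, and it has been extended to continuous characters, again with known parameters [9, 14].

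Less is known when parameters must be estimated. Gascuel and Steel [6] described a 'Darwinian uncertainty principle' for the joint estimation of root and rates, and examined it on particular tree shapes. Ho et al. [10] gave sufficient conditions for estimating the rate of the two-state symmetric model. Ho and Susko [11] treated stars with unknown branch lengths. For Ornstein–Uhlenbeck characters, Ho and Ané [8] gave a sum-of-squares condition on node ages that is sufficient, but not necessary, for distinguishing the covariance parameters.

Here we give a necessary and sufficient condition for the equal-input model on three or more states, with unknown rate and frequencies. The trees are known, nested, of bounded height, and obey a relaxed clock. Given a big bang, the star turns out to be essentially the only obstruction.

We consider three cases. The first consists of trees that stay close to a star, for which inference fails. In the second, the interior edges carry enough information to recover any reversible rate matrix with positive rates. In the third, the information comes from short clades, cherries or uneven pendant edges, and we use the form of the equal-input model.

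### 1.1. Preliminaries

Trees are finite and rooted, with positive branch lengths $l_e$. Every interior vertex other than the root has at least two children. Let $n_e$ be the number of leaves below the edge $e$. The *clade* of a vertex $v$ is the part of the tree below $v$. Its *height* is the greatest distance from $v$ to one of its leaves, and its *length* is the sum of its branch lengths.

We consider a sequence of known trees $T_n$, where $T_n$ has $n$ leaves, under three assumptions.

- **(A1)** $T_n$ is the restriction of $T_{n+1}$ to the root and $n$ of its leaves.
- **(A2)** All heights are at most $H<\infty$.
- **(A3)** There is a constant $\Lambda$ such that the distances from any vertex to its descendant leaves differ by a factor of at most $\Lambda$.

Assumption (A3) is our relaxed clock. It holds for clock-like trees, and it still holds if each of their branches is multiplied by a factor in $[1,\Lambda]$. Given (A2), it also holds whenever the pendant edge lengths are bounded away from zero.

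The *big bang condition* [3] says that, for every $s>0$ and $N$, some $T_n$ has $N$ leaves whose paths from the root pairwise share length at most $s$.

One character on $r$ states evolves down the tree with rate matrix $Q$, and we observe it at the leaves. Write $X_v$ for the state at $v$, $P(t)=e^{tQ}=(p_{jk}(t))$, and $\mathbf e_j$ for the $j$th unit row vector. We call $Q$ *positive GTR* if it is reversible and its off-diagonal entries are positive. The *equal-input model* is the special case
$$P(t)=e^{-\mu t}I+(1-e^{-\mu t})\mathbf 1\pi ,$$
where $\mu>0$ and $\pi$ is a positive probability vector. Equivalently, the character is reset to each state $k$ at the points of independent Poisson processes of rates $\mu\pi_k$. The unknown parameter is $\theta=(i,\pi,\mu)$, where $i$ is the root state, and $\Theta$ denotes the set of all such triples.

A leaf at distance $h$ from the root has distribution
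$$f=\mathbf e_iP(h)=e^{-\mu h}\mathbf e_i+(1-e^{-\mu h})\pi. \tag{1}$$
For fixed $h$, let $\Theta_f$ be the set of parameters giving this value of $f$. It contains exactly one point for each pair $(i,\mu)$ with $e^{-\mu h}<f_i$. A star with all branch lengths equal to $h$ cannot distinguish these points.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of a statement, but not otherwise on the tree.

### 1.2. Departure from a star tree

Fix $h>0$. Call the clade of a non-root vertex *short* if its height is less than $h/2$; a single leaf is a short clade. Let $L_h(T)$ be the total length of the maximal short clades. Let $T^h$ be the restriction of $T$ that keeps one deepest leaf from each of them. For any tree $T$ and $\epsilon>0$, put
$$V_h(T)=\sum_{e:\,n_e=1}(l_e-h)^2+\sum_{e:\,n_e=2}l_e^2,\qquad B_\epsilon(T)=\sum_{e:\,n_e\ge3}\min\{l_e,\ l_e^2\exp(\epsilon n_e)\},$$
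and define
$$D_{h,\epsilon}(T)=L_h(T)+V_h(T^h)+B_\epsilon(T^h).$$
This vanishes exactly when $T$ is a star with all branch lengths equal to $h$.

**Theorem 1.1.** *Assume (A1)–(A3), and consider the equal-input model on $r\ge3$ states with $\pi$ and $\mu$ unknown. Fix any prior with a positive density on $\Theta$. The following are equivalent.*

*(a) Some estimator of the root state is consistent for every $\theta\in\Theta$.*

*(b) The root state of maximum posterior probability is correct with probability tending to 1, when $\theta$ is drawn from the prior.*

*(c) Some estimator of $(i,\pi,\mu)$ is consistent for every $\theta\in\Theta$.*

*(d) The big bang condition holds, and $\sup_n D_{h,\epsilon}(T_n)=\infty$ for all $h,\epsilon>0$.*

If the sites of a sequence draw their parameters independently from the prior, then (b) says that the expected proportion of wrongly reconstructed ancestral sites tends to zero.

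For a star with branch lengths $l_x$, condition (d) reads $\sum_x(l_x-h)^2=\infty$ for every $h$. The variance of the $l_x$ may therefore tend to zero.

For a clock-like example of height 1, attach to the root a stem of length $\frac12k^{-2/3}$ for each $k\ge1$. Let it end in a star with $3+\lfloor(\log k)^p\rfloor$ leaves, where $p>0$. The big bang condition holds, and $D_{h,\epsilon}$ is unbounded for $h\ne1$. At $h=1$ the first two terms are bounded, and the third is unbounded for every $\epsilon$ exactly when $p>1$. So the root can be inferred for every $p$ when the model is known, but only for $p>1$ when it is not.

We will use one consequence of (A3) repeatedly. Let $h_1$ be the height of $T_1$, and put
$$\eta=\min\{h/2,h_1\}/\Lambda. \tag{2}$$
The parent of a maximal short clade is the root or has height at least $h/2$. It is therefore at distance at least $\eta$ from each leaf of that clade. In particular, the pendant edges of $T_n^h$ have length at least $\eta$.

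## 2. Case I: Trees that stay close to a star

In this section $r\ge2$, and (A1)–(A3) hold. We compare the leaf distribution with a reference distribution that does not involve the root state. The first lemma, proved in the Appendix, deals with short clades.

**Lemma 2.1.** *Fix an equal-input model. Suppose a maximal short clade has length $\ell$, and its retained leaf is at distance $t$ from the clade's parent. Given state $j$ at the parent, the probability that all leaves of the clade have state $k$ is at least $p_{jk}(t)e^{-C\ell}$.*

Let $\mathbb P_\theta$ be the distribution of the leaf states, and let KL denote Kullback–Leibler divergence. Given a positive probability vector $f$, define $R_n$ as follows. Each maximal short clade of $T_n$ independently draws a state from $f$, and all its leaves take that state.

**Proposition 2.2.** *Fix $h,\epsilon>0$ and a positive lower bound for the entries of $f$. There is a $\mu_0$ such that every $\theta\in\Theta_f$ with $\mu\ge\mu_0$ satisfies*
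$$\mathrm{KL}(R_n\,\|\,\mathbb P_\theta)\le C\,D_{h,\epsilon}(T_n)\quad\text{for all }n,$$
*where $C$ may depend on $\theta$.*

*Proof.* By Lemma 2.1, the divergence on $T_n$ exceeds the divergence on $T_n^h$ by at most $CL_h(T_n)$. So we work on $T_n^h$, where the reference distribution $R$ makes the leaves independent with distribution $f$.

For $t\ge\eta$ we have $|p_{jk}(t)-f_k|\le e^{-\mu\eta}+e^{-\mu h}$. Choose $\mu_0$ so that
$$e^{-\epsilon/5}\le p_{jk}(t)/f_k\le e^{\epsilon/5}\quad\text{for all }j,k\text{ and }t\ge\eta. \tag{3}$$
For a vertex $v$, let $K_v$ be the divergence $\mathrm{KL}(R\,\|\,\cdot)$ for the leaves below $v$, given $X_v=i$. For an edge $e$, define $K_e$ in the same way, given state $i$ at its upper end. Then $K_v$ is the sum of $K_e$ over the edges leaving $v$. For a pendant edge, since $f=\mathbf e_iP(h)$,
$$K_e\le\sum_k\frac{(f_k-p_{ik}(l_e))^2}{p_{ik}(l_e)}\le C(l_e-h)^2 .$$

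Now let $e$ be an interior edge with lower end $v$, and put $m=n_e$. Let $g_j$ be the density, with respect to $R$, of the leaf states below $v$ given $X_v=j$. It is a mixture of products of the ratios in (3), so $|\log g_j|\le\epsilon m/5$. We have
$$K_e=K_v-\mathbb E_R\log(1+Z),\qquad Z=\sum_jp_{ij}(l_e)\Big(\frac{g_j}{g_i}-1\Big).$$
Since $1+Z\ge p_{ii}(l_e)\ge e^{-\mu l_e}$, we obtain $K_e\le K_v+\mu l_e$.

The same lower bound on $1+Z$ gives $-\log(1+Z)\le -Z+CZ^2$. Also $\mathbb E_R[Zg_i]=0$ and $|Z|\le z:=\mu l_ee^{2\epsilon m/5}$. By Pinsker's inequality,
$$-\mathbb E_RZ=\mathbb E_R[Z(g_i-1)]\le z\sqrt{2K_v}\le K_v/m^2+m^2z^2/2.$$
As $m^2e^{4\epsilon m/5}\le Ce^{\epsilon m}$, the two bounds combine to give
$$K_e\le(1+m^{-2})K_v+C\min\{l_e,\ l_e^2e^{\epsilon m}\}.$$
The values of $n_e$ along a path from the root are distinct, so the factors $1+m^{-2}$ on any path have product at most $\prod_{m\ge1}(1+m^{-2})<\infty$. Iterating from the leaves to the root proves the result. ∎

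**Corollary 2.3.** *If $D_{h,\epsilon}(T_n)$ is bounded for some $h,\epsilon>0$, then under any prior with a positive density, the error probability of every root estimator stays bounded away from zero.*

*Proof.* For $(f,\mu)$ in a non-empty open set, Proposition 2.2 applies to both points $\theta_1,\theta_2\in\Theta_f$ with rate $\mu$ and root states 1 and 2. For any estimator $\hat\imath$, one of the events $\{\hat\imath\ne1\}$ and $\{\hat\imath\ne2\}$ has $R_n$-probability at least $1/2$. The inequality
$$\mathrm{KL}(R\,\|\,\mathbb P)\ge R(E)\log(1/\mathbb P(E))-\log2$$
then gives
$$\mathbb P_{\theta_1}(\hat\imath\ne1)+\mathbb P_{\theta_2}(\hat\imath\ne2)\ge c(f,\mu)>0,$$
uniformly in $n$ and $\hat\imath$. For each root state, the prior has a positive density in the coordinates $(f,\mu)$. Integrating $c(f,\mu)$ against the smaller of the two densities completes the proof. ∎

## 3. Case II: Informative interior edges under a GTR model

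In this section and the next, we resolve multifurcations using edges of length zero, so that trees are binary. This changes neither the leaf distribution nor $V_h$ and $B_\epsilon$. All heights are at most $H$.

### 3.1. Combining evidence from disjoint subtrees

A *piece* is a connected subtree, and its *top* is its most ancestral vertex. We use edge-disjoint pieces, as in the method of independent contrasts [4, 8]. Unlike contrasts, our statistics depend on the unobserved states at the tops. Their means may also be very small, so they must be centred exactly at the unknown parameter. We therefore treat each statistic as a function of two candidate parameters.

Let $U,U'$ be bounded open Euclidean balls whose points index rate matrices. Let $\|\cdot\|$ be a Sobolev Hilbert norm for functions on $U\times U'$, of high enough order, and so scaled, that it dominates the supremum norm. Write $\mathbb E_{\theta,j}$ for expectation on a piece with parameter $\theta$ and top state $j$.

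**Lemma 3.1.** *Let $S_1,\dots,S_N$ be edge-disjoint pieces with weights $\omega_g\ge0$, and put $\Omega=\sum_g\omega_g$. Let $\Phi_g$ be a function on $U\times U'$ determined by the observed states in $S_g$, with $\|\Phi_g\|\le1/c$. Suppose that, for all $j$, $\theta\in U$ and $\theta'\in U'$,*
$$\mathbb E_{\theta',j}\Phi_g(\theta,\theta')=0,\qquad \mathbb E_{\theta,j}\Phi_g(\theta,\theta')\ge c\max\{\omega_g,\ \mathbb E_{\theta,j}\|\Phi_g\|^2\}. \tag{4}$$
*Then there is a test between $U$ and $U'$ whose error probability is at most $C/\Omega$ for every root state, where $C$ depends only on $c$.*

*Proof.* We may assume $\Omega\ge1$. Order the pieces by the number of edges above their tops. No vertex of an earlier piece lies below an edge of $S_g$, since that piece would then contain the edge. So, given the states on the earlier pieces and at the top of $S_g$, the process on $S_g$ starts afresh from its top. Write $\mathbb E_g$ for this conditional expectation.

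Let $\tau$ be the first index with $\sum_{g\le\tau}\|\Phi_g\|^2\ge\Omega$, or $N$ if there is none. Put
$$Z=\sum_{g\le\tau}\Phi_g,\quad \bar Z=\sum_{g\le\tau}\mathbb E_g\Phi_g,\quad Y=\sum_{g\le\tau}\|\Phi_g\|^2,\quad \bar Y=\sum_{g\le\tau}\mathbb E_g\|\Phi_g\|^2 .$$
Since $Y\le\Omega+c^{-2}$, orthogonality of martingale increments bounds both $\mathbb E\|Z-\bar Z\|^2$ and $\mathbb E(Y-\bar Y)^2$ by $C\Omega$. Hence, with probability at least $1-C/\Omega$,
$$\|Z-\bar Z\|<c\Omega/4\quad\text{and}\quad|Y-\bar Y|<\Omega/2.$$

Assume this event holds. If the true parameter is $\theta'\in U'$, then $\bar Z(\cdot,\theta')=0$. If it is $\theta\in U$, then $\bar Z(\theta,\cdot)\ge c\Omega$ when $\tau=N$, and $\bar Z(\theta,\cdot)\ge c\bar Y\ge c\Omega/2$ when $\tau<N$. So the rule that selects $U$ exactly when $\sup_\theta\inf_{\theta'}Z(\theta,\theta')>c\Omega/4$ is correct. ∎

Tests give estimators by a classical argument [1, 13]. Suppose any two distinct points of a compact parameter set $K$ have disjoint neighbourhoods $U,U'$ with a test between them. Given $\delta>0$, cover the pairs at distance at least $\delta$ by finitely many products $U\times U'$. Run these tests, and output any point of $K$ that lies in no rejected neighbourhood. Any two such points are less than $\delta$ apart, and the true parameter is one of them unless a test errs. We call this the *covering argument*.

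### 3.2. Statistics on three leaves

For a leaf $y$ at distance $t$ below a vertex $v$, define
$$I^Q_k(y,v)=(e^{-tQ})_{X_y,k}.$$
Under $Q$, its mean given $X_v=j$ is 1 if $j=k$, and 0 otherwise.

A *triple* is the piece connecting three leaves $x,y,z$. Here $y$ and $z$ meet at a vertex $w$, and $x$ joins them at a higher vertex $u$. Let $a,b$ be the distances from $w$ to $y,z$, and let $d\ge0$ be the distance from $u$ to $w$. For $k\ne l$, put
$$W^{yz}_{kl}(Q')=I^{Q'}_k(y,w)\,I^{Q'}_l(z,w).$$
Under $Q'$ this has mean zero, whatever the state at $u$. Under $Q$, given $X_u=j$, its mean is
$$M^j_{kl}=\sum_mp_{jm}(d)\,A(a)_{mk}\,A(b)_{ml},\qquad A(t)=e^{tQ}e^{-tQ'}. \tag{5}$$
The next lemma is a form of the three-leaf identifiability used by Chang [2].

**Lemma 3.2.** *Let $Q_0\ne Q_0'$ be positive GTR matrices, and let $\eta>0$. There are balls $U,U'$ of rate matrices about them, and $c>0$, with the following property. For every triple with $a,b\ge\eta$, there are $j$, $k\ne l$ and a sign such that $\pm M^j_{kl}\ge c$ throughout $U\times U'$.*

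*Proof.* The values $(d,a,b)$ lie in a compact set. By uniform continuity, it suffices to show that the numbers (5) cannot all vanish at $(Q_0,Q_0')$.

Suppose they do. As $P(d)$ is invertible, $A(a)_{mk}A(b)_{ml}=0$ for all $m$ and $k\ne l$. The rows of these matrices sum to 1, so row $m$ of $A(a)$ and row $m$ of $A(b)$ are the same unit vector. Being invertible, $A(a)$ is a permutation matrix. Thus $e^{aQ_0}$ and $e^{aQ_0'}$ differ by a permutation of their rows.

For reversible $Q$, the matrix $e^{aQ}$ is diagonally similar to a symmetric positive definite matrix $J$. Since $J_{jk}<\sqrt{J_{jj}J_{kk}}$ for $j\ne k$, the identity is the unique permutation $\sigma$ maximizing $\prod_jp_{j\sigma(j)}(a)$. The row permutation is therefore trivial, and $e^{aQ_0}=e^{aQ'_0}$. Both rate matrices have real spectrum, so taking principal logarithms gives $Q_0=Q_0'$, a contradiction. ∎

### 3.3. Detecting substitutions on short edges

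A substitution on a short edge is rare, but many descendant leaves can reveal when one has occurred. This is the origin of the exponential factor in $B_\epsilon$. Given $q,\kappa\in(0,1)$, call an edge *heavy* if $n_e\ge3$ and $l_e>\kappa q^{2n_e}$.

**Lemma 3.3.** *For a sufficiently small ball $U$ about a positive GTR matrix $Q_0$, there are $q,\kappa\in(0,1)$ with the following property. Suppose the clade of $v$ has $m\ge3$ leaves and contains no heavy edge. Let $u$ be a lowest vertex in it with at least three descendant leaves. For each state $j$, there is an event $\Gamma$, determined by the leaves of the clade that are not below $u$, such that for all $Q\in U$ and $k\ne j$,*
$$\mathbb P(\Gamma,\ X_u=j\mid X_v=j)\ge c,\qquad \mathbb P(\Gamma\mid X_v=k)\le Cq^{2m}.$$

*Proof.* A *score* at a vertex is a positive function $G$ of leaf states below it. Its *error* is the supremum, over $Q\in U$, of the mean of $1/G$ given state $j$ at the vertex and the means of $G$ given the other states.

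For a single leaf, take $G=1+s(2I_j^{Q_0}-1)$ with $s>0$ small. Under $Q_0$, all the relevant means are at most $1-s+O(s^2)$, uniformly over distances up to $H$. So, for small $U$, the error is at most $q^3$ for some $q<1$. Let $\nu\ge1$ bound the rate of leaving any state for $Q\in U$, and set $\kappa=(1-q)^2q^2/(4\nu)$.

We combine scores in two ways. First, multiplying scores from the two branches below a vertex gives an error at most the product of their errors. Second, we can move a score up an edge $e$ by truncating it to $[1/b,b]$, where $b=(\nu l_e)^{-1/2}\ge1$. (Nothing is done if $l_e=0$.) This increases the error by at most
$$1/b+\nu l_eb=2\sqrt{\nu l_e}.$$
If $n_e\ge3$ and $e$ is not heavy, this increase is at most $(1-q)q^{n_e+1}$.

For each edge $e$ of the clade that is not below $u$, we now construct a score at its upper end, using leaves below $e$ but not below $u$. Its error will be at most $q^{n_e-4}$ if $e$ is above $u$, and at most $q^{n_e+1}$ otherwise.

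- If $n_e\le2$, use a single leaf.
- If $e$ ends at $u$, use $G=1$. This suffices because $u$ has three or four descendant leaves.
- Otherwise, multiply the scores of the two child edges. The error is at most $q^{n_e-3}$ or $q^{n_e+2}$, respectively, and moving the score up $e$ gives the stated bound.

We obtain a score $G$ at $v$ with error at most $\sigma=q^{m-4}$, taking $G=1$ if $v=u$. Put $c_0=\frac12e^{-\nu H}$ and $\Gamma=\{G\ge c_0/\sigma\}$. Markov's inequality gives $\mathbb P(\Gamma\mid X_v=k)\le\sigma^2/c_0$ and $\mathbb P(\Gamma^c\mid X_v=j)\le c_0$. Since $\mathbb P(X_u=j\mid X_v=j)\ge2c_0$, the lemma follows. ∎

The main result of this section applies to individual trees, so it does not need (A1).

**Theorem 3.4.** *Let $K$ be a compact set of positive GTR matrices on $r\ge2$ states, and let $\eta,H,\delta>0$. There are $\epsilon,C>0$ such that every tree $T$ of height at most $H$, with pendant edges of length at least $\eta$, admits an estimator $\hat Q$ from one character satisfying*
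$$\mathbb P(|\hat Q-Q|\ge\delta)\le C/B_\epsilon(T)$$
*for every $Q\in K$ and every root state.*

*Proof.* Fix distinct $Q_0,Q_0'\in K$. Take balls as in Lemmas 3.2 and 3.3, small enough that all off-diagonal rates on them are bounded away from zero. We construct a test with error at most $C/B_\epsilon(T)$, where $e^\epsilon=1/q$. The covering argument then proves the theorem, with the smallest of the finitely many values of $\epsilon$.

Consider a piece made of a clade as in Lemma 3.3, together with a path of length $\ell$ leading down to $v$. Choose a triple with top $u$. Take $j,k,l$ and the sign from Lemma 3.2, and take $\Gamma$ from Lemma 3.3. Put
$$\beta=q^{2m},\qquad\alpha=\min\{1,\ell/\beta\},\qquad \Phi(Q,Q')=\pm\,\alpha\,\mathbf 1_\Gamma\, I^Q_j(x,u)\,W^{yz}_{kl}(Q').$$
The three random factors are independent given $X_u$, so $\Phi$ has mean zero under $Q'$.

Under $Q$, let $p$ be the probability that $X_v=j$, given the state at the top of the piece. The rates are positive, so $p\ge c\ell$. The two lemmas give
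$$\mathbb E\Phi\ge c\alpha p,\qquad \mathbb E\|\Phi\|^2\le C\alpha^2(p+\beta)\le C\alpha(p+\ell)\le C\alpha p .$$
Thus (4) holds with weight $\omega=\alpha\ell=\min\{\ell,\ \ell^2q^{-2m}\}$.

It remains to choose edge-disjoint pieces. Let $F$ consist of the heavy edges and all edges above them. List the heavy edges that have no heavy edge below them. From the lower end of each in turn, follow the path upwards until it reaches the root or an earlier path. These paths partition $F$. Together with the clades below them, they form edge-disjoint pieces. Each path contains its own heavy edge, so $\omega\ge\kappa\ell$. The total weight $\Omega_0$ of this family is therefore at least $\kappa\sum_{e\in F}l_e$.

Next, for each $m\ge3$, take the edges $e\notin F$ with $n_e=m$. None lies above another. Together with their clades, they form a family of edge-disjoint pieces of total weight $\Omega_m=q^{-2m}\sum_e l_e^2$. Hence
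$$B_\epsilon(T)\le\Omega_0/\kappa+\sum_{m\ge3}q^m\Omega_m\le C\max\{\Omega_0,\Omega_3,\Omega_4,\dots\}.$$
Apply Lemma 3.1 to the family of greatest weight. ∎

## 4. Case III: Short clades, cherries and uneven pendant edges

We return to the equal-input model, with $r\ge3$ and (A1)–(A3). Fix $h>0$. For a triple, define
$$\Delta=d+|a-h|+|b-h|,\qquad\omega=(a+b)\Delta^2 .$$
These weights account for the other two terms of $D_{h,\epsilon}$.

**Lemma 4.1.** *The tree $T_n$ contains edge-disjoint triples of total weight at least $c\,(L_h(T_n)+V_h(T_n^h))-C$.*

*Proof.* In a binary tree, at most 45 other vertices lie within four edges of a given vertex. Consider the branching vertices other than the highest one. We can colour them with 46 colours so that vertices of the same colour are more than four edges apart.

Fix a colour, and call the vertices of that colour and their parents *blocked*. No two siblings are both blocked. If $w$ has the chosen colour, then its two children and its sibling are unblocked. From each of these three vertices, descend to a leaf through unblocked vertices. This gives a triple with lower vertex $w$, whose top $u$ is the parent of $w$.

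The only blocked vertices of this triple are $u$ and $w$. If two triples of one colour met, the top of one would lie in the other, contradicting the spacing. So some colour gives disjoint triples carrying at least $1/46$ of the total weight of all the triples constructed.

Apply this to $T_n$. If $w$ lies in a short clade, then $\Delta\ge h$, and $a+b$ is at least the combined length of the two edges leaving $w$. The total weight is thus at least $h^2L_h(T_n)-C$.

Now apply it to $T_n^h$. Here $a+b\ge\eta$ by (2). With at most three exceptions, each pendant edge length occurs as an $a$ or a $b$, and each interior edge length occurs as a $d$. The total weight is thus at least $\eta V_h(T_n^h)-C$. Take the better of the two families. ∎

We next compare parameters $\theta=(i,\pi,\mu)$ and $\theta'=(i',\pi',\mu')$ in the same set $\Theta_f$, with rate matrices $Q$ and $Q'$. A neighbourhood in $\Theta_f$ will be an interval of rates, with the root state fixed and the frequencies determined by (1). Besides $W^{yz}_{kl}$, we use
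$$W^{xy}_{kl}(Q')=I^{Q'}_k(x,u)\,I^{Q'}_l(y,u)\qquad(k\ne l)$$
and the analogous $W^{xz}_{kl}$. These also have mean zero under $Q'$ for every top state. The following lemma is proved in the Appendix.

**Lemma 4.2.** *Any two distinct points of $\Theta_f$ have neighbourhoods $U,U'$ in $\Theta_f$, and a constant $c>0$, with the following property. For each triple with $a/b\in[1/\Lambda,\Lambda]$ and each state $j$, one of the statistics $\pm W$, denoted $G_j$, satisfies*
$$\mathbb E_{\theta,j}G_j(Q')\ge\begin{cases}c(a+b),&j\ne i,\\ c(a+b)\Delta,&j=i,\end{cases}$$
*throughout $U\times U'$. It is of type $W^{yz}$, except possibly when $j=i$ and $a+b\ge h$.*

Call a parameter set *learnable* if, for each compact subset $K$ and each $\delta>0$, some estimator on some $T_n$ satisfies $\mathbb P_\theta(|\hat\theta-\theta|\ge\delta)<\delta$ for all $\theta\in K$. Here distinct root states are at distance 1.

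**Proposition 4.3.** *If $L_h(T_n)+V_h(T_n^h)$ is unbounded, then every $\Theta_f$ is learnable.*

*Proof.* Take $U,U'$ from Lemma 4.2, which applies to every triple by (A3). We first note that, for every top state,
$$\mathbb E\|G_j\|+\mathbb E\|G_j\|^2\le C(a+b). \tag{6}$$
This is immediate when $a+b\ge h$. Otherwise $G_j=\pm W^{yz}_{kl}$. If $X_y=X_z$, one of its factors is an off-diagonal entry of $e^{-aQ'}$ or $e^{-bQ'}$. Such an entry is $O(a+b)$, as are its derivatives in the parameter. The event $X_y\ne X_z$ has probability $O(a+b)$, and (6) follows.

For a large constant $C_0$, put
$$\Phi=\Delta\Big(G_i+C_0\sum_{j\ne i}I^Q_j(x,u)\,G_j\Big).$$
This is bounded, has mean zero under $\theta'$, and satisfies $\mathbb E\|\Phi\|^2\le C\omega$.

Under $\theta$ with $X_u=i$, the terms in the sum have mean zero, so $\mathbb E\Phi\ge c\omega$. With $X_u=j\ne i$, Lemma 4.2 and (6) give
$$\mathbb E\Phi\ge\Delta(a+b)(cC_0-C).$$
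Since $\Delta$ is bounded, this is at least a positive multiple of $\omega$ once $C_0$ is large. Thus (4) holds. Lemmas 3.1 and 4.1 and the covering argument complete the proof. ∎

## 5. Combining the three cases

*Proof of Theorem 1.1.* Clearly (c) implies (a). Also (a) implies (b), by dominated convergence and because the posterior mode minimizes the average error.

**(b) implies (d).** Fan and Roch [3, Theorem 1] prove the following under (A1) and (A2). For a known irreducible finite chain and a root prior of full support, the least possible error tends to zero if and only if the big bang condition holds. This error is non-increasing in $n$. If the big bang condition fails, the error therefore has a positive limit for each $(\pi,\mu)$, and averaging over the prior contradicts (b). The rest of (d) follows from Corollary 2.3.

**(d) implies (c).** For each $N$, some $T_n$ has $N^2$ leaves whose paths pairwise share length at most $1/N$. Among them are $N$ leaves whose depths differ by at most $H/N$. Along a subsequence these depths converge to some $h$, and $h>0$ by (A3).

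As in [5], consider the empirical state frequencies of these $N$ leaves. Their mean tends to $f(\theta)=\mathbf e_iP(h)$. Their variances are $O(1/N)$, since each covariance is at most the probability of a change on the shared path. So $f(\theta)$ can be estimated to any accuracy, uniformly on compact sets. We use this $h$ to show that $\Theta$ is learnable.

Suppose first that $L_h(T_n)+V_h(T_n^h)$ is bounded. Then $B_\epsilon(T_n^h)$ is unbounded for every $\epsilon$. By Theorem 3.4 and (2), $Q$ can be estimated to any accuracy, uniformly on compact sets. This gives $\pi$ and $\mu$, and the identity $\mathbf e_i=fe^{-hQ}$ gives $i$.

Otherwise Proposition 4.3 applies. Fix a compact $K\subset\Theta$ and $\delta>0$. For each $f\in f(K)$, choose an estimator $\hat\theta_f$ with
$$\mathbb P_\theta(|\hat\theta_f-\theta|\ge\delta)<\delta \tag{7}$$
on $K\cap\Theta_f$. The sample space is finite, so the left side is upper semicontinuous in $\theta$. By compactness, there is a $\delta_f>0$ such that (7) holds for all $\theta\in K$ with $|f(\theta)-f|<3\delta_f$.

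Cover $f(K)$ by finitely many balls with centres $f$ and radii $\delta_f$. By (A1), all the corresponding estimators are available on every sufficiently large tree. So is an estimate $\hat f$ within $\min_f\delta_f$ of $f(\theta)$ with probability as near 1 as we wish. To select among the estimators without affecting (7), we proceed as follows.

Let $n_0$ be large enough that each $\hat\theta_f$ uses only $T_{n_0}$. Choose a continuous partition of unity $(\psi_f)$ on $f(K)$ subordinate to the balls. Take $\hat f$ in $f(K)$, and output $\hat\theta_f$ with probability $\psi_f(\hat f)$. As $n\to\infty$, the weights converge in probability to $\psi_f(f(\theta))$, uniformly on $K$. The failure probability is therefore at most
$$\sum_f\psi_f(f(\theta))\,\mathbb P_\theta(|\hat\theta_f-\theta|\ge\delta)+o(1)\le\delta+o(1).$$
The randomization can be removed by outputting the centre of an open $\delta$-ball that carries more than half the weight, if one exists. By Markov's inequality, this is within $2\delta$ of $\theta$ with probability at least $1-2\delta-o(1)$. Since $\delta$ is arbitrary, $\Theta$ is learnable.

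Finally, exhaust $\Theta$ by increasing compact sets $K_m$. Choose estimators for $(K_m,1/m)$ on trees $T_{n_m}$, with $n_m$ increasing. Using the $m$th estimator for $n_m\le n<n_{m+1}$ proves (c). ∎

**Corollary 5.1.** *Assume (A1)–(A3), and let $Q$ be an unknown positive GTR matrix on $r\ge2$ states.*

*(i) Condition (d) is necessary for a root estimator to be consistent for every $(i,Q)$.*

*(ii) Suppose the big bang condition holds and, for some $h$, $B_\epsilon(T_n^h)$ is unbounded for every $\epsilon>0$. Then some estimator of $(i,Q)$ is consistent for every $(i,Q)$.*

*In particular, if $L_h(T_n)+V_h(T_n^h)$ is bounded for some $h$, then (d) is necessary and sufficient for both tasks.*

*Proof.* Equal-input matrices are positive GTR, and the proof that (a) implies (d) needs only $r\ge2$. This gives (i). For (ii), Theorem 3.4 estimates $Q$. The big bang condition gives an estimate of $\mathbf e_iP(h_0)$ for some known $h_0$, as above. Together these determine $i$, and we finish by exhausting the parameter set by compact sets. ∎

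Thus the threshold $p>1$ in the example of Section 1.2 is also exact when the whole positive GTR matrix is unknown.

## 6. Discussion

For the equal-input model on at least three states, Theorem 1.1 identifies what is lost by not knowing a site's parameters. Under (A1)–(A3), a big bang still suffices for consistency unless the trees stay within bounded $D_{h,\epsilon}$ of a star. In that case the failure affects an open set of parameters.

The equivalence of (a) and (c) complements the uncertainty principle of [6]. That principle describes a trade-off between estimating the root and estimating the rates on a given tree. In our limit, any sampling scheme that reveals the root for all parameter values also reveals the rate and the frequencies.

Two hypotheses cannot simply be dropped. For $r=2$, take a clock-like tree of height 1 made of identical cherries attached to the root by separate stems. Condition (d) holds. However, for $f=(\frac12,\frac12)$ and $\mu>\log2$, the two points of $\Theta_f$ with rate $\mu$ give the same leaf distribution. They differ by exchanging the two states, and this exchange preserves any distribution on a cherry with uniform marginals.

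To see the role of (A3), take a star with equal branch lengths and add further leaves at distances $2^{-k}$ from the root. These leaves reveal the root state. Their total length is finite, so they do not determine $\mu$ within $\Theta_f$. Hence (a) holds but (c) fails.

Several questions remain open. Corollary 5.1 leaves a gap for GTR models, and the cherry example shows that (d) is not sufficient for them in general. Our joint estimators were chosen for the proofs, and we do not know whether maximum likelihood is consistent under the same criterion. Finally, we have taken the tree and its relative branch lengths as known, and it would be useful to learn how much error in them can be tolerated.

## 7. Appendix: Proofs of Lemmas 2.1 and 4.2

**Proof of Lemma 2.1.** Suppose $\ell\le\eta/2$. The edge above the clade has length $t_0\in[t-\ell,t]$, so $t_0\ge\eta/2$. The function $\log p_{jk}$ is Lipschitz on $[\eta/2,H]$. Requiring state $k$ at the lower end of this edge, and no resets in the clade, gives probability
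$$p_{jk}(t_0)e^{-\mu\ell}\ge p_{jk}(t)e^{-C\ell}.$$

Now suppose $\ell>\eta/2$. Consider the $N$ points, in the clade or on the edge above it, at distance $\eta/2$ from the parent. Then $N\le2\ell/\eta$, since if $N\ge2$ these points have disjoint paths of length at least $\eta/2$ below them in the clade.

Increasing events of independent variables are positively correlated [7]. So, with probability at least $(1-e^{-\mu\pi_k\eta/2})^N$, each path from the parent to one of these points contains a reset to $k$. Independently, with probability at least $e^{-\mu(\ell+H)}$, there is no reset to another state on the edge or in the clade. These events force all leaves to have state $k$, and their joint probability is at least $e^{-C\ell}$. ∎

**Proof of Lemma 4.2.** Write $P'(t)=e^{tQ'}$. For equal-input matrices, $A(t)=\rho(t)(I+\mathbf 1\gamma(t))$, where
$$\rho(t)=e^{(\mu'-\mu)t},\qquad \gamma(t)=e^{\mu t}\big[(1-e^{-\mu t})\pi-(1-e^{-\mu't})\pi'\big].$$
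With $p=\mathbf e_jP(d)$, formula (5) becomes
$$M^j_{kl}=\rho(a)\rho(b)\big[(p+\gamma(a))_k\,(p+\gamma(b))_l-p_kp_l\big]\qquad(k\ne l). \tag{8}$$
The entries of $p+\gamma(t)$ sum to $1/\rho(t)$. Distinct points of $\Theta_f$ have distinct rate matrices, since $\mathbf e_i=fe^{-hQ}$. We first find where (8) can vanish, and then examine it near those places.

*Step 1: If $a,b>0$ and $M^j_{kl}=0$ for all $k\ne l$, then $j=i$ and $\Delta=0$.*

Suppose $d>0$, so that $p$ is positive. Then
$$\frac{(p+\gamma(a))_k}{p_k}\cdot\frac{(p+\gamma(b))_l}{p_l}=1\qquad(k\ne l).$$
As $r\ge3$, each factor is independent of its index. Summing entries shows that the factors are $1/\rho(a)$ and $1/\rho(b)$. Hence $\mu=\mu'$ and $\gamma(a)=0$, so $Q=Q'$, a contradiction.

Thus $d=0$. As in Lemma 3.2, row $j$ of $A(a)$ and row $j$ of $A(b)$ are the same unit vector $\mathbf e_m$. That is, $\mathbf e_jP(t)=\mathbf e_mP'(t)$ for $t=a$ and $t=b$. Put $\phi=(1-e^{-\mu t})/(1-e^{-\mu h})$, and define $\phi'$ similarly using $\mu'$. By (1),
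$$(\phi-\phi')f=\phi e^{-\mu h}\mathbf e_i+e^{-\mu't}\mathbf e_m-\phi'e^{-\mu'h}\mathbf e_{i'}-e^{-\mu t}\mathbf e_j. \tag{9}$$
The right side has at most two positive and at most two negative entries. Since $f$ has $r\ge3$ positive entries, $\phi=\phi'$.

If $t\ne h$, then $\phi$ is strictly monotone in $\mu$, because
$$\partial_\mu\log\phi=\frac{t}{e^{\mu t}-1}-\frac{h}{e^{\mu h}-1}\ne0.$$
So $\mu=\mu'$, and hence $i\ne i'$. Equation (9) now forces $\phi e^{-\mu h}=e^{-\mu t}$, which gives $t=h$, a contradiction. Therefore $a=b=h$, and (9) reads
$$e^{-\mu h}(\mathbf e_i-\mathbf e_j)=e^{-\mu'h}(\mathbf e_{i'}-\mathbf e_m).$$
If $j\ne i$, this gives $i=i'$ and $\mu=\mu'$, which is impossible. So $j=i$.

*Step 2: Small $a+b$.*

Let $g=\mu\pi-\mu'\pi'$, which is non-zero. Uniformly in $d$, and locally uniformly in the parameters,
$$M^j_{kl}=a\,g_kp_l+b\,p_kg_l+O((a+b)^2).$$
We claim that the leading term is non-zero for some $k\ne l$. Suppose not.

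If $d>0$, then $ag_k/p_k+bg_l/p_l=0$ for all $k\ne l$. As $r\ge3$, this forces $g=0$.

If $d=0$, then $\mu\pi_l=\mu'\pi'_l$ for all $l\ne j$. Since $Q\ne Q'$, we have $\mu\ne\mu'$, say $\mu>\mu'$. The function $(1-e^{-\mu h})/\mu$ is strictly decreasing, so
$$(1-e^{-\mu h})\pi_l<(1-e^{-\mu'h})\pi'_l\le f_l\qquad(l\ne j).$$
By (1), this is possible only for $l=i$. But there are at least two states $l\ne j$, and the claim follows.

The pairs $(d,a/b)$ lie in a compact set. So, for small $U,U'$, there is a $t_0>0$ such that whenever $a+b\le t_0$, one choice of $k,l$ and sign gives $\pm M^j_{kl}\ge c(a+b)$ throughout $U\times U'$. Since $\Delta$ is bounded, this also covers $j=i$.

*Step 3: $j=i$ and small $\Delta$.*

Let $\xi(t)$ be row $i$ of $A(t)$. Throughout $U\times U'$, we have $\xi(h)=\mathbf e_{i'}$, and the derivative of $\xi$ at $h$ is
$$\zeta=f(Q-Q')P'(h)^{-1}.$$
Now $fQ=\chi(\mu)(f-\mathbf e_i)$, where $\chi(\mu)=\mu/(e^{\mu h}-1)$ is strictly decreasing. The vector $fQ$ determines $i$, by its only negative entry, and then determines $\mu$. So $\zeta\ne0$. The entries of $\zeta$ sum to zero, so $\zeta_l\ne0$ for some $l\ne i'$.

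For $t$ near $h$ and small $U,U'$, both $\xi_l(t)$ and $\xi_{i'}(t)$ therefore have modulus at least $c|t-h|$. Their signs are constant on $U\times U'$.

Let $s$ be the distance from $u$ to $x$. The entries of $\xi(s)$ sum to 1. By uniform continuity, some entry $\xi_k(s)$ is at least $1/(2r)$ throughout $U\times U'$. Choose $m\in\{l,i'\}$ with $m\ne k$. Given $X_u=i$, the means of $W^{xy}_{km}$ and $W^{xz}_{km}$ are $\xi_k(s)\xi_m(d+a)$ and $\xi_k(s)\xi_m(d+b)$. One of these statistics, suitably signed, thus has mean at least $c\sigma$, where
$$\sigma=\max\{|d+a-h|,\ |d+b-h|\}.$$

We also need a statistic for when $\sigma$ is small relative to $d$. If $\sigma=0$, then $a=b=h-d$ and
$$\rho(a)(p+\gamma(a))=fP'(a)^{-1}=\mathbf e_{i'}P'(d)=:p'.$$
Take any $l\notin\{i,i'\}$. By (8), $M^i_{il}=p'_ip'_l-\rho(a)^2p_ip_l$. Expanding in $d$, and then allowing $\sigma>0$, gives
$$M^i_{il}=d\,e^{2\mu'h}f_l\big[\mathbf 1_{\{i=i'\}}\chi(\mu')e^{-\mu'h}-\chi(\mu)e^{-\mu h}\big]+O(d^2+\sigma).$$
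The bracket is non-zero, since $i=i'$ implies $\mu\ne\mu'$.

Fix a small $c_1>0$. If $\sigma\le c_1d$, use $\pm W^{yz}_{il}$, whose mean is then at least $cd$. Otherwise use the statistic with mean at least $c\sigma$. Since $\Delta\le3d+2\sigma$, the mean is at least $c\Delta$ in either case. This proves the required bound for $\Delta\le\Delta_0$, with some $\Delta_0\in(0,h]$. In this range $a+b\ge h$.

*Step 4: The remaining triples.*

It remains to treat $a+b\ge t_0$, with $\Delta\ge\Delta_0$ if $j=i$. Since $a/b\in[1/\Lambda,\Lambda]$, these values of $(d,a,b)$ form a compact set on which $a,b>0$. By Step 1, $\max_{k\ne l}|M^j_{kl}|$ is bounded away from zero on this set at the two given parameters. Shrinking $U$ and $U'$ once more, uniform continuity gives the required statistic of type $W^{yz}$. ∎

## References

[1] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, Z. Wahrsch. Verw. Gebiete 65 (1983), 181–237.

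[2] J.T. Chang, Full reconstruction of Markov models on evolutionary trees: identifiability and consistency, Math. Biosci. 137 (1996), 51–73.

[3] W.-T. Fan, S. Roch, Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees, Electron. J. Probab. 23 (2018); arXiv:1707.05702.

[4] J. Felsenstein, Phylogenies and the comparative method, Am. Nat. 125 (1985), 1–15.

[5] O. Gascuel, M. Steel, Inferring ancestral sequences in taxon-rich phylogenies, Math. Biosci. 227 (2010), 125–135.

[6] O. Gascuel, M. Steel, A Darwinian uncertainty principle, Syst. Biol. 69 (2020), 521–529.

[7] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960), 13–20.

[8] L.S.T. Ho, C. Ané, Asymptotic theory with hierarchical autocorrelation: Ornstein–Uhlenbeck tree models, Ann. Statist. 41 (2013), 957–981.

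[9] L.S.T. Ho, V. Dinh, When can we reconstruct the ancestral state? A unified theory, Theor. Popul. Biol. 148 (2022), 22–27.

[10] L.S.T. Ho, V. Dinh, F.A. Matsen IV, M.A. Suchard, On the convergence of the maximum likelihood estimator for the transition rate under a 2-state symmetric model, J. Math. Biol. 80 (2020); arXiv:1903.03919.

[11] L.S.T. Ho, E. Susko, Ancestral state reconstruction with large numbers of sequences and edge-length estimation, J. Math. Biol. 84 (2022); arXiv:2104.00151.

[12] N. Lartillot, H. Philippe, A Bayesian mixture model for across-site heterogeneities in the amino-acid replacement process, Mol. Biol. Evol. 21 (2004), 1095–1109.

[13] L. Le Cam, Convergence of estimates under dimensionality restrictions, Ann. Statist. 1 (1973), 38–53.

[14] N.L. Vu, T.P. Nguyen, B.T. Nguyen, V. Dinh, L.S.T. Ho, When can we reconstruct the ancestral state? Beyond Brownian motion, arXiv:2207.12897 (2022).
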